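\documentclass[11pt,a4paper]{article}

\usepackage{cite}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,amsfonts}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\newcommand{\T}{^{\top}}
\newcommand{\en}[1]{\|#1\|_{\mathcal{E}}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\Sb}{\overline{\Sigma}}

\begin{document}

\title{Dimension-Free Exponential Network Consensus\\ in the Wasserstein Space of Gaussian Measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
Network consensus by repeated local $2$-Wasserstein barycenters is studied for Gaussian measures on $\mathbb{R}^m$. Global exponential convergence is proven with constants independent of $m$. On time-varying networks where linear consensus contracts uniformly, and for nonsingular covariances, the linear rate is retained up to a logarithm of the joint condition number. On connected time-invariant networks with reversible weights, the covariances may be arbitrary, even singular, provided Gaussian barycenters are selected. The time scale is then at most a universal multiple of a hitting time of the random walk on the network. This bound is attained on networks of $n$ agents where linear consensus is faster by a factor of order $n$. The main tool is a gradient inequality for the Wasserstein disagreement energy whose constant depends on the network alone. In the reversible case it also gives robustness to Gaussian update errors.
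\end{abstract}

\section{Introduction}

Agents in a sensor network commonly hold an estimate in the form of a mean and a covariance. They can seek agreement by repeatedly replacing this Gaussian measure with the Wasserstein barycenter of the measures held nearby. On the real line this is linear averaging of means and standard deviations. In higher dimensions the covariances do not commute, the space is positively curved, and its curvature is unbounded near degenerate covariances. It is then unclear whether the network still determines how fast the agents agree.

\subsection{Background}

The protocol is due to Bishop and Doucet \cite{BD}. For measures on $\mathbb{R}$ they obtain exponential convergence on time-invariant networks by passing to quantile functions, and they single out the Gaussian case. They conjecture that similar results hold on $\mathbb{R}^m$, and they leave open the effect of approximate updates.

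Jung and Jung \cite{JJ} prove convergence for absolutely continuous measures on $\mathbb{R}^m$, using the second moment as a Lyapunov function. They give no rate. Cisneros-Velarde and Bullo \cite{CB} study a pairwise version; their Gaussian theorem concerns commuting covariances. Consensus results for Riemannian manifolds of bounded positive curvature are local \cite{TAV}, and the curvature of the Gaussian family has no uniform bound \cite{Tak}.

More is known about the centralized computation of one Gaussian barycenter \cite{ABCM}. Chewi et al.\ \cite{CMRS} prove a Polyak--\L{}ojasiewicz inequality for that problem. Altschuler et al.\ \cite{ACGS} obtain a dimension-free rate that depends polynomially on the condition number. In those works the inputs are fixed and well conditioned. In a consensus protocol all the measures move, and they can degenerate together.

\subsection{Contributions}

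We prove the exponential convergence anticipated in \cite{BD} for Gaussian measures in every dimension, with no commutativity or closeness assumption. There are two bounds, both independent of $m$.

The first allows time-varying weights. If linear consensus contracts at a uniform rate $\gamma$, and all initial covariances have spectrum in $[a,b]$ with $a>0$, then Wasserstein consensus contracts at rate $\gamma/(8+4\log(b/a))$, with a prefactor $8b/a$.

The second requires time-invariant reversible weights on a connected network, and depends on nothing else. Its time scale is a hitting time, where the linear theory has the inverse spectral gap. An exactly solvable example shows that this change is necessary. The proof rests on a Polyak--\L{}ojasiewicz inequality that holds on the entire cone of covariance matrices (Lemma \ref{lem:PL}). In the same setting we treat inexact Gaussian updates and a closed-form update.

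These are results on agreement and its speed. The limit need not be the barycenter of the initial measures.

\subsection{Paper Organization}

Section \ref{sec:main} states and proves the main result. Section \ref{sec:special} treats sharpness, inexact updates and computation. Section \ref{sec:disc} discusses the scope of the results, and Section \ref{sec:concl} lists what remains open.

\subsection{Notation and Conventions}

The agents form the set $\mathcal{V}=\{1,\ldots,n\}$, $n\geq2$, and time runs over $0,1,2,\ldots$. The weight matrix $\W(t)=[w_{ij}(t)]$ is row-stochastic with positive diagonal. Its positive off-diagonal entries are the links of the network at time $t$.

We write $|\cdot|$ for the Euclidean and Frobenius norms, $|\cdot|_{\mathrm{op}}$ for the operator norm, and $\preceq$ for the positive semidefinite order. Let $\pi$ be a probability vector and $f=(f_i)$ a family of matrices of equal size. We put
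\[
\bar f=\sum_i\pi_if_i,\qquad \|f\|^2=\sum_i\pi_i|f_i|^2,\qquad \Var_\pi(f)=\|f-\bar f\|^2,
\]
and $\langle\cdot,\cdot\rangle$ is the inner product of $\|\cdot\|$.

An irreducible stochastic matrix $\bP=[P_{ij}]$ is reversible if $\pi_iP_{ij}=\pi_jP_{ji}$ for its stationary law $\pi$. Symmetric weights and equal-neighbour weights on a connected undirected graph are examples. Let $1=\lambda_1>\lambda_2\geq\cdots$ be the eigenvalues of $\bP$, with eigenvectors $\psi_k$ orthonormal for $\langle\cdot,\cdot\rangle$. Define
\begin{equation}\label{eq:tau}
\tau(\bP)=\max_i\sum_{k\geq2}\frac{\psi_k(i)^2}{1-\lambda_k}.
\end{equation}
The sum is the mean time taken by the chain $\bP$, started from $\pi$, to hit $i$; see \cite[Chapters 2--3]{AF}. Averaging it over $i$ gives $\tau(\bP)\geq1/(1-\lambda_2)$.

\section{Consensus in the Wasserstein Space of Gaussian Measures}
\label{sec:main}

Let $\ell_2$ be the $2$-Wasserstein metric on the set $\mathfrak{U}_2(\mathbb{R}^m)$ of probability measures with finite second moment. Agent $i$ holds a Gaussian measure $\mu_i(t)=\mathsf{N}(p_i(t),\Sigma_i(t))$, where $\Sigma_i(t)\succeq0$. A matrix $X$ with $X\T X=\Sigma$ is called a \emph{factor} of $\Sigma$. We use the following known facts.

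\begin{enumerate}
\item One has $\ell_2(\mathsf{N}(p,\Sigma),\mathsf{N}(p',\Sigma'))^2=|p-p'|^2+d(\Sigma,\Sigma')^2$. Here $d(\Sigma,\Sigma')=\min_O|X-OX'|$, where $X,X'$ are any square factors and $O$ is orthogonal \cite{BJL}. We call a minimizing $O$ an \emph{alignment} of $X'$ with $X$. For any factors of equal size, $d(\Sigma,\Sigma')\leq|X-X'|$.
\item Stacking factors gives $d(\Sigma_1+\Sigma_2,\Sigma_1'+\Sigma_2')^2\leq d(\Sigma_1,\Sigma_1')^2+d(\Sigma_2,\Sigma_2')^2$. Hence $d^2$ is jointly convex, and $d(\Sigma,\Sigma')^2\leq\tr(\Sigma-\Sigma')$ whenever $\Sigma'\preceq\Sigma$.
\item One has $d(\Sigma,\Sigma')\leq|\Sigma^{1/2}-\Sigma'^{1/2}|\leq\sqrt2\,d(\Sigma,\Sigma')$. The second bound is the Araki--Yamagami inequality \cite{AY}.
\item Barycenters exist. For Gaussian inputs with weights $w_j$ and covariances $\Sigma_j\succ0$, the barycenter is unique and Gaussian. Its covariance $\Omega$ is nonsingular and satisfies $\Omega=\sum_jw_j(\Omega^{1/2}\Sigma_j\Omega^{1/2})^{1/2}$; see \cite{AC}.
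\end{enumerate}

The protocol of \cite{BD} is
\begin{equation}\label{eq:update}
\boxed{\ \mu_i(t+1)\ \in\ \argmin_{\eta\in\mathfrak{U}_2(\mathbb{R}^m)}\ \sum_{j}w_{ij}(t)\,\ell_2(\eta,\mu_j(t))^2\ }
\end{equation}
With singular covariances the minimizer need not be unique. Each agent may then select \emph{any Gaussian} minimizer; one exists by Lemma \ref{lem:one}.

For time-varying weights we fix probability vectors $\pi(t)$ with $\pi(t)\T=\pi(t+1)\T\W(t)$. Such a sequence always exists \cite{NL}, and it can be taken uniform for doubly stochastic weights. We assume that linear consensus contracts uniformly: for some integer $B\geq1$ and some $\gamma\in(0,1]$,
\begin{equation}\label{eq:mix}
\Var_{\pi(t+B)}\big(\W(t+B-1)\cdots\W(t)\,x\big)\leq(1-\gamma)\Var_{\pi(t)}(x)
\end{equation}
for all $x\in\mathbb{R}^n$ and $t=0,B,2B,\ldots$. Section \ref{sec:speeds} verifies this under the usual connectivity assumptions. For time-invariant reversible weights we take $\pi(t)=\pi$. The initial disagreement is measured by
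\[
D^2=\sum_{i,j}\pi_i(0)\pi_j(0)\,\ell_2(\mu_i(0),\mu_j(0))^2 .
\]

\subsection{Main Result}

\begin{theorem}\label{thm:main}
Let $m\geq1$. Suppose the agents start from Gaussian measures on $\mathbb{R}^m$ and apply (\ref{eq:update}), selecting Gaussian minimizers.

\textup{(a)} Suppose that (\ref{eq:mix}) holds and that $aI\preceq\Sigma_i(0)\preceq bI$ for all $i$, with $a>0$. Put $\kappa=b/a$. Then there is a Gaussian measure $\mu^*$ such that, for all $t$,
\[
\sum_i\pi_i(t)\,\ell_2(\mu_i(t),\mu^*)^2\ \leq\ 8\kappa\left(1-\frac{\gamma}{8+4\log\kappa}\right)^{\lfloor t/B\rfloor}D^2 .
\]

\textup{(b)} Suppose that $\W(t)=\W$ is time-invariant, irreducible and reversible, and put $\tau=\tau(\W^2)$. Let the initial covariances be arbitrary, possibly singular. Then there is a Gaussian measure $\mu^*$ such that, for all $t$ and with $C=4000$,
\[
\max_i\ \ell_2(\mu_i(t),\mu^*)^2\ \leq\ C\tau\left(1-\frac{1}{C\tau}\right)^{t}D^2 .
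\]
\end{theorem}

The numerical constants have not been optimized. The order $1/\tau$ of the rate in (b) cannot be improved in general, by Proposition \ref{prop:sharp}.

\subsection{Proof of the Main Result}

We begin with standard properties of a single update; compare \cite{ABCM,BJL,ACGS}.

\begin{lemma}\label{lem:one}
Gaussian measures $\mathsf{N}(p_j,\Sigma_j)$ with weights $w_j$ have a Gaussian barycenter. Let $\mathsf{N}(q,\Omega)$ be any such barycenter. Let $Y$ and $X_j$ be square factors of $\Omega$ and $\Sigma_j$, and let $O_j$ be any alignment of $X_j$ with $Y$. Then $q=\sum_jw_jp_j$ and
\[
Y=\sum_jw_jO_jX_j,\qquad \Omega\preceq\sum_jw_j\Sigma_j,\qquad \tr\Big(\sum_jw_j\Sigma_j-\Omega\Big)=\sum_jw_j\,d(\Omega,\Sigma_j)^2 .
\]
If $\Sigma_j\succeq aI\succ0$ for all $j$, then $\Omega\succeq aI$ and $\log\det\Omega\geq\sum_jw_j\log\det\Sigma_j$.
\end{lemma}

\begin{proof}
Take any barycenter and replace its optimal couplings with the inputs by Gaussian couplings having the same first two moments. The cost is unchanged, so a Gaussian barycenter exists. By Fact 1, $q$ minimizes $\sum_jw_j|q-p_j|^2$ and $Y$ minimizes $\sum_jw_j|Y-O_jX_j|^2$. This gives both averages. It follows that
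\[
\sum_jw_j\Sigma_j-\Omega=\sum_jw_j(O_jX_j-Y)\T(O_jX_j-Y),
\]
which proves the next two claims. For the last two, use the equation in Fact 4. Monotonicity of the square root gives $\Omega\succeq\sqrt a\,\Omega^{1/2}$, so $\Omega\succeq aI$. Concavity of $\log\det$ gives $2\log\det\Omega\geq\log\det\Omega+\sum_jw_j\log\det\Sigma_j$.
\end{proof}

The next three lemmas are needed only for part (b). In them $\bP$ is any irreducible reversible matrix on at least two states, with stationary law $\pi$. For an array of matrices $v=(v_{ij})$ and a family $f=(f_i)$, put
\[
\en{v}^2=\tfrac12\sum_{i,j}\pi_iP_{ij}|v_{ij}|^2,\qquad(\partial f)_{ij}=f_i-f_j,\qquad (v\cdot f)_{ij}=v_{ij}f_i .
\]
Thus $\en{\partial f}^2=\langle f,(I-\bP)f\rangle$.

\begin{lemma}\label{lem:green}
Let $h$ be a family of matrices with $\bar h=0$. Then $|h_i|\leq\sqrt{\tau(\bP)}\,\en{\partial h}$ for every $i$. If an array $v$ satisfies $\en{v\cdot x}\leq\beta|x|$ for every constant vector $x$, then
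\[
\en{v\cdot h}\leq\beta\sqrt{\tau(\bP)}\,\en{\partial h}.
\]
\end{lemma}

\begin{proof}
Expand $h_i=\sum_{k\geq2}(1-\lambda_k)^{-1/2}\psi_k(i)\,y_k$, so that $\sum_k|y_k|^2=\en{\partial h}^2$. By Cauchy--Schwarz and (\ref{eq:tau}), $|Kh_i|^2\leq\tau(\bP)\sum_k|Ky_k|^2$ for any matrix $K$. The choice $K=I$ gives the first claim. For the second, take $K=v_{ij}$, sum with the weights $\frac12\pi_iP_{ij}$, and apply the hypothesis to the columns of each $y_k$.
\end{proof}

\begin{lemma}\label{lem:cong}
If $H,H'\succ0$, then $d(f\T Hf,\,f\T H'f)\leq|H^{-1/2}(H'-H)f|$ for every matrix $f$ of compatible size.
\end{lemma}

\begin{proof}
Let $R=(H^{-1/2}H'H^{-1/2})^{1/2}$. The two matrices have factors $H^{1/2}f$ and $RH^{1/2}f$. These differ by $(R+I)^{-1}H^{-1/2}(H'-H)f$, and $|(R+I)^{-1}|_{\mathrm{op}}\leq1$.
\end{proof}

Now place a covariance $\Sigma_i\succeq0$, with square factor $X_i$, at each state of $\bP$. Choose alignments $O_{ij}$ of $X_j$ with $X_i$ such that $O_{ji}=O_{ij}\T$ and $O_{ii}=I$. For a family $u$ of matrices with $m$ rows, define
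\[
(\nabla u)_{ij}=u_i-O_{ij}u_j,\qquad (Lu)_i=\sum_jP_{ij}(\nabla u)_{ij}.
\]
The operator $L$ is a graph connection Laplacian. It acts column by column, it is self-adjoint, and $\langle u,Lu\rangle=\en{\nabla u}^2$. For nonsingular covariances, $2LX$ represents the gradient of the disagreement energy
\[
E=\tfrac12\sum_{i,j}\pi_iP_{ij}\,d(\Sigma_i,\Sigma_j)^2=\en{\nabla X}^2 .
\]

\begin{lemma}[Gradient inequality]\label{lem:PL}
For every $m$, all covariances and all such alignments,
\[
E\ \leq\ 900\,\tau(\bP)\,\|LX\|^2 .
\]
\end{lemma}

A connection Laplacian on a fixed graph can have arbitrarily small positive eigenvalues, so the lemma does not follow from a spectral gap. We show that the eigenvectors with small eigenvalues are almost orthonormal at \emph{every} state. They therefore provide common coordinates in which the covariances can be aligned again. If they carried most of the energy, the new alignment would be cheaper than the optimal one. Low eigenvectors of a connection Laplacian are used to synchronize orthogonal matrices in \cite{BSS}; the estimates needed here are different.

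\begin{proof}
Within this proof write $\tau$ for $\tau(\bP)$, and let $\theta=1/(100\tau)$. If all eigenvalues of $L$ exceed $\theta$, then $E\leq100\tau\|LX\|^2$ and we are done. Otherwise let the columns of $U=(U_i)$ be an orthonormal eigenbasis for the eigenvalues at most $\theta$. Then $LU=U\Theta$, where $\Theta$ is diagonal and $0\preceq\Theta\preceq\theta I$. Put
\[
\Gamma_i=U_i\T U_i,\qquad M=\max_i|U_i|_{\mathrm{op}},
\]
and note that $\bar\Gamma=I$. For any constant matrix $x$,
\begin{equation}\label{eq:low}
\en{\nabla U\cdot x}\leq\sqrt\theta\,|x|,\qquad \|LUx\|\leq\sqrt\theta\,\en{\nabla U\cdot x}.
\end{equation}
Lemma \ref{lem:green} therefore gives
\begin{equation}\label{eq:carl}
\en{\nabla U\cdot h}\leq0.1\,\en{\partial h}\qquad\text{whenever }\bar h=0 .
\end{equation}

\emph{Step 1: coordinates along $U$ vary slowly.} Given any family $u$, let $f_i=U_i\T u_i$ and $h=f-\bar f$. Orthogonality of $O_{ij}$ gives $f_j=(U_i-(\nabla U)_{ij})\T(u_i-(\nabla u)_{ij})$. Hence
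\[
((I-\bP)f)_i=U_i\T(Lu)_i+\Theta f_i-\sum_jP_{ij}(\nabla U)_{ij}\T(\nabla u)_{ij}.
\]
Take the inner product with $h$. We have $\langle h,\Theta f\rangle=\langle h,\Theta h\rangle$ and $\|h\|\leq\sqrt\tau\en{\partial f}$. With (\ref{eq:carl}) this yields
\[
\en{\partial f}^2\leq M\sqrt\tau\,\|Lu\|\,\en{\partial f}+0.01\,\en{\partial f}^2+0.2\,\en{\partial f}\,\en{\nabla u},
\]
that is,
\begin{equation}\label{eq:key}
0.99\,\en{\partial f}\leq M\sqrt\tau\,\|Lu\|+0.2\,\en{\nabla u}.
\end{equation}

\emph{Step 2: each $U_i$ is almost an isometry.} Apply (\ref{eq:key}) to $u=Ux$ with $x$ constant, so that $f=\Gamma x$ and $\bar f=x$. By (\ref{eq:low}),
\[
\en{\partial\Gamma\cdot x}\leq\frac{M+2}{9.9}\,\en{\nabla U\cdot x}\leq\frac{M+2}{9.9}\sqrt\theta\,|x| .
\]
Lemma \ref{lem:green} now gives $|\Gamma_i-I|_{\mathrm{op}}\leq(M+2)/99$. In particular $M^2\leq1+(M+2)/99$, which forces $M\leq1.02$. Consequently
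\begin{equation}\label{eq:gram}
|\Gamma_i-I|_{\mathrm{op}}\leq0.031,\qquad\en{\partial\Gamma\cdot x}\leq0.31\,\en{\nabla U\cdot x},\qquad\en{\partial\Gamma\cdot h}\leq0.031\,\en{\partial h}.
\end{equation}
The last bound holds for $\bar h=0$, again by Lemma \ref{lem:green}. The matrices $H_i=2I-\Gamma_i$ are thus positive definite, with $|H_i^{\pm1/2}|_{\mathrm{op}}\leq1.02$.

\emph{Step 3: a competing alignment.} Put $e=\sqrt E$ and $g=\sqrt\tau\,\|LX\|$. Take $u=X$ in Step 1, so that $f_i=U_i\T X_i$, and write $x=\bar f$ and $h=f-x$. By (\ref{eq:key}),
\[
\en{\partial f}\leq1.04\,g+0.21\,e .
\]
The family $Ux$ is the spectral projection of $X$ onto the eigenvalues at most $\theta$. Therefore
\[
\en{\nabla U\cdot x}\leq e,\qquad\en{\nabla(X-Ux)}\leq\theta^{-1/2}\|LX\|=10\,g .
\]
Let $Z_i=X_i-U_if_i$. Expanding $Z_i\T Z_i$ gives the exact decomposition
\begin{equation}\label{eq:split}
\Sigma_i=Z_i\T Z_i+f_i\T H_if_i .
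\end{equation}

We compare the first summands using the old alignments: $d(Z_i\T Z_i,Z_j\T Z_j)\leq|(\nabla Z)_{ij}|$. Since $Z=(X-Ux)-Uh$ and $(\nabla(Uh))_{ij}=(\nabla U)_{ij}h_i+O_{ij}U_j(\partial h)_{ij}$, we obtain
\[
\en{\nabla Z}\leq10\,g+(0.1+1.02)\en{\partial f}\leq11.2\,g+0.24\,e .
\]
We compare the second summands in the common coordinates. Let $r_{ij}=d(f_i\T H_if_i,f_j\T H_jf_j)$. Passing through $f_i\T H_jf_i$ and using Lemma \ref{lem:cong} gives
\[
r_{ij}\leq1.02\big(|(\Gamma_i-\Gamma_j)f_i|+|f_i-f_j|\big).
\]
Inserting $f=x+h$ and using (\ref{eq:gram}), we obtain
\[
\en{r}\leq1.02\big(0.31\,e+1.031\,\en{\partial f}\big)\leq1.1\,g+0.54\,e .
\]
By (\ref{eq:split}) and Fact 2, $e^2\leq\en{\nabla Z}^2+\en{r}^2$. The triangle inequality in $\mathbb{R}^2$ then gives
\[
e\leq\sqrt{11.2^2+1.1^2}\;g+\sqrt{0.24^2+0.54^2}\;e\leq12\,g+0.6\,e .
\]
Hence $e\leq30\,g$, as claimed.
\end{proof}

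We can now prove the theorem. By Fact 1, all squared distances split into a part from the means and a part from the covariances. Write $D^2=D_p^2+D_\Sigma^2$ accordingly, and put $\Sb(t)=\sum_i\pi_i(t)\Sigma_i(t)$. By Lemma \ref{lem:one}, the means follow linear consensus, so $p^*=\sum_i\pi_i(t)p_i(t)$ is constant. By the same lemma $\Sb(t)$ is non-increasing for $\preceq$, and so has a limit $\Sigma^*$. We take $\mu^*=\mathsf{N}(p^*,\Sigma^*)$.

\begin{proof}[Proof of Theorem \ref{thm:main}(a)]
The variance of the means never increases. By (\ref{eq:mix}) it is at most $(1-\gamma)^{\lfloor t/B\rfloor}D_p^2$, which suffices for that part.

By Lemma \ref{lem:one}, $aI\preceq\Sigma_i(t)\preceq bI$ at all times, and $\Lambda(t)=\sum_i\pi_i(t)\log\det\Sigma_i(t)$ is non-decreasing. Hence the Jensen gap
\[
J(t)=\log\det\Sb(t)-\Lambda(t)\geq0
\]
is non-increasing. We show that it contracts, and then compare it with $d^2$.

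Fix $t$, and put $N=\Sb(t)^{-1/2}$ and $S_j=(N\Sigma_j(t)N)^{1/2}$. Then $S_j\succeq\kappa^{-1/2}I$ and $\sum_j\pi_j(t)S_j^2=I$, so
\[
J(t)=\sum_j\pi_j(t)\tr(S_j^2-I-2\log S_j).
\]
For $s>0$ we have $s^2-1-2\log s=(s-1)^2+2(s-1-\log s)$. The nonnegative quantity $s-1-\log s$ is at most $\frac12(s-1)^2$ for $s\geq1$. For $s<1$ it equals $\sum_{k\geq2}(1-s)^k/k\leq(\frac12-\log s)(s-1)^2$. Therefore
\begin{equation}\label{eq:JA}
A(t)\leq J(t)\leq(2+\log\kappa)A(t),\qquad\text{where } A(t)=\sum_j\pi_j(t)|S_j-I|^2 .
\end{equation}
Moreover $\bar S^2\preceq I$, so $0\preceq\bar S\preceq I$ and
\begin{equation}\label{eq:varS}
\Var_{\pi(t)}(S)=\tr(I-\bar S^2)\geq\tr(I-\bar S)=\tfrac12A(t).
\end{equation}

Now let $t$ be a multiple of $B$, and let $Q_i$ be the $i$th row of $\W(t+B-1)\cdots\W(t)$. Choose square factors $X_i(s)$ of all the $\Sigma_i(s)$. Iterating Lemma \ref{lem:one} gives $X_i(t+B)=\mathbb{E}[OX_\xi(t)]$, where $\xi$ has law $Q_i$ and $O$ is a random orthogonal matrix. Let $(O',\xi')$ be an independent copy of $(O,\xi)$. Since $OX_\xi(t)N$ is a factor of $S_\xi^2$, Facts 1 and 3 give
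\begin{align*}
\mathbb{E}|S_\xi|^2-|X_i(t+B)N|^2&=\tfrac12\,\mathbb{E}|OX_\xi(t)N-O'X_{\xi'}(t)N|^2\\
&\geq\tfrac14\,\mathbb{E}|S_\xi-S_{\xi'}|^2=\tfrac12\Var_{Q_i}(S).
\end{align*}
By the law of total variance, (\ref{eq:mix}) is equivalent to
\begin{equation}\label{eq:mix2}
\sum_i\pi_i(t+B)\Var_{Q_i}(x)\geq\gamma\Var_{\pi(t)}(x).
\end{equation}
Average the preceding bound with the weights $\pi_i(t+B)$, apply (\ref{eq:mix2}) entrywise, and use (\ref{eq:varS}). The result is $m-\tr(N\Sb(t+B)N)\geq\gamma A(t)/4$. Since $\log\det K\leq\tr K-m$ for $K\succ0$,
\[
J(t+B)\leq J(t)+\log\det\big(N\Sb(t+B)N\big)\leq J(t)-\frac\gamma4A(t)\leq\Big(1-\frac{\gamma}{8+4\log\kappa}\Big)J(t).
\]

Next let $t$ be arbitrary. The matrices $S_iN^{-1}$ and $N^{-1}$ are factors of $\Sigma_i(t)$ and $\Sb(t)$. Thus (\ref{eq:JA}) gives $\sum_i\pi_i(t)d(\Sigma_i(t),\Sb(t))^2\leq bJ(t)$. For $s\geq t$ we have $\Lambda(t)\leq\Lambda(s)\leq\log\det\Sb(s)$, and so $\Lambda(t)\leq\log\det\Sigma^*$. By Fact 2,
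\[
d(\Sb(t),\Sigma^*)^2\leq\tr(\Sb(t)-\Sigma^*)\leq b\tr(I-N\Sigma^*N)\leq-b\log\det(N\Sigma^*N)\leq bJ(t).
\]
Together these give $\sum_i\pi_i(t)d(\Sigma_i(t),\Sigma^*)^2\leq4bJ(t)$.

It remains to show that $J(0)\leq2D_\Sigma^2/a$. At time $0$, average the inequality $\log\det(\Sigma_j^{-1}\Sb)\leq\tr(\Sigma_j^{-1}\Sb)-m$ over $j$ to get
\[
J(0)\leq\tfrac12\sum_{i,j}\pi_i(0)\pi_j(0)\big[\tr(\Sigma_j^{-1}\Sigma_i)+\tr(\Sigma_i^{-1}\Sigma_j)-2m\big].
\]
Let $X,Y$ be square factors of $\Sigma_i,\Sigma_j$ with $|X-Y|=d(\Sigma_i,\Sigma_j)$, and let $R=XY^{-1}$. The bracket equals $|R-(R^{-1})\T|^2$. Both $|R-I|$ and $|R^{-1}-I|$ are at most $|X-Y|/\sqrt a$, so the bracket is at most $4\,d(\Sigma_i,\Sigma_j)^2/a$, as required.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(b)]
Let $\lambda_k,\psi_k$ now refer to $\W$. Since $\W$ has a positive diagonal, $\W^2$ is irreducible. We have $\tau\geq1$ and $\lambda_k^2\leq1-1/\tau$ for $k\geq2$. Lemma \ref{lem:green} for $\W^2$ gives $|p_i(t)-p^*|^2\leq\tau(1-1/\tau)^tD_p^2$, which settles the means.

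For the covariances, consider the total cost of the updates at time $t$,
\[
F_t=\sum_{i,j}\pi_iw_{ij}\,d(\Sigma_i(t+1),\Sigma_j(t))^2=\sum_i\pi_i\min_\Omega\sum_jw_{ij}\,d(\Omega,\Sigma_j(t))^2 .
\]
Taking $\Omega=\Sigma_k(0)$ and averaging over $k$ shows that $F_0\leq D_\Sigma^2$.

We apply Lemma \ref{lem:PL} to two consecutive times at once. On two copies of $\mathcal{V}$ let
\[
\bP=\begin{pmatrix}0&\W\\ \W&0\end{pmatrix}.
\]
This matrix is irreducible and reversible, with weights $\pi/2$ on each copy. Its eigenvectors are $(\psi_k,\pm\psi_k)$, with eigenvalues $\pm\lambda_k$. Hence $\tau(\bP)=2\tau+\frac12\leq\frac52\tau$.

Place $\Sigma_j(t)$, with factors $X_j$, on the first copy, and $\Sigma_i(t+1)$, with factors $Y_i$, on the second. Let $O_{ij}$ align $X_j$ with $Y_i$. The energy of this configuration is $F_t/2$. By Lemma \ref{lem:one}, the connection Laplacian of the factors vanishes on the second copy. On the first copy it equals $X_j-Z_j$, where $Z_j=\sum_iw_{ji}O_{ij}\T Y_i$. Lemma \ref{lem:PL} therefore reads
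\[
F_t\leq2250\,\tau\sum_j\pi_j|X_j-Z_j|^2 .
\]
The matrix $Z_j\T Z_j$ is a candidate in the next update of agent $j$. By reversibility,
\begin{equation}\label{eq:contr}
F_{t+1}\leq\sum_{j,i}\pi_jw_{ji}|Z_j-O_{ij}\T Y_i|^2=F_t-\sum_j\pi_j|X_j-Z_j|^2\leq\Big(1-\frac1{2250\,\tau}\Big)F_t .
\end{equation}

Fact 2 and Lemma \ref{lem:one} now give
\[
d(\Sb(t),\Sigma^*)^2\leq\tr(\Sb(t)-\Sigma^*)=\sum_{s\geq t}F_s\leq2250\,\tau F_t .
\]
Let $R_i=\Sigma_i(t)^{1/2}$. By Fact 3, $2F_t\geq\|R\|^2-\|\W R\|^2=\langle R,(I-\W^2)R\rangle$. Lemma \ref{lem:green} then yields
\begin{equation}\label{eq:sup}
|R_i-\bar R|^2\leq2\tau F_t\qquad\text{for every }i.
\end{equation}
By convexity of $d^2$, it follows that $d(\Sigma_i(t),\Sb(t))^2\leq\sum_j\pi_j|R_i-R_j|^2\leq4\tau F_t$. Hence $d(\Sigma_i(t),\Sigma^*)^2\leq2500\,\tau F_t$, and (\ref{eq:contr}) completes the proof.
\end{proof}

\section{Special Cases and Convergence Details}
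\label{sec:special}

\subsection{Convergence Speeds and the Role of the Hitting Time}
\label{sec:speeds}

Suppose that the links are undirected, that all positive weights are at least $\delta$, and that the union of the graphs over every $T$ consecutive times is connected. Every product of $B=(n-1)T$ consecutive weight matrices then has all entries at least $\delta^B$. Thus $\pi_i(t)\geq\delta^B$ and $\Var_{Q_i}(x)\geq\delta^B\sum_jQ_{ij}(x_j-x_1)^2$. So (\ref{eq:mix2}) holds with $\gamma=\delta^B$, and Theorem \ref{thm:main}(a) gives exponential convergence at every agent. For a fixed reversible $\W$ one can take $B=1$ and $\gamma=1-\max_{k\geq2}\lambda_k^2$.

For equal-neighbour weights, $\tau$ has order $n^2$ on a path or a ring, $n\log n$ on a square two-dimensional torus, and $n$ on a bounded-degree expander \cite{AF}. The corresponding orders of $1/\gamma$ are $n^2$, $n$ and $1$. On paths and rings, part (b) thus matches the order of the linear rate. In general $\tau$ cannot be replaced by $1/\gamma$, even if the prefactor may depend on the network.

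\begin{proposition}\label{prop:sharp}
Let $n\geq3$, and let $w_{ij}=n^{-2}$ for all $i\neq j$, so that $\tau=(n-1)/\gamma$. Let $v_1,\ldots,v_n$ be unit vectors forming a regular simplex centred at the origin of $\mathbb{R}^{n-1}$. Put $\Pi_i=I-v_iv_i\T$ and $\mu_i(0)=\mathsf{N}(0,\Pi_i)$. Then every update (\ref{eq:update}) has a unique solution, and
\[
\mu_i(t)=\mathsf{N}(0,\rho^{2t}\Pi_i),\qquad\rho=1-n^{-2},\qquad\rho^2\geq1-1/\tau .
\]
On any finite time interval, this trajectory is a limit of trajectories with nonsingular covariances.
\end{proposition}

\begin{proof}
All eigenvalues $\lambda_k$, $k\geq2$, equal $1-1/n$. Hence $\tau=(n-1)/\gamma=n^2(n-1)/(2n-1)\leq n^2/2$, which gives the bound on $\rho^2$. By scaling, it suffices to compute the first update of agent $i$.

We use the usual dual certificate \cite{AC}. For $T\succ0$,
\[
|x-y|^2\geq x\T(I-T)x+y\T(I-T^{-1})y,
\]
with equality exactly when $y=Tx$. Suppose that $T_j\succ0$, $\sum_jw_{ij}T_j=I$ and $T_j\Omega T_j=\Pi_j$ for all $j$. Integrating and summing then gives a lower bound on the cost in (\ref{eq:update}) that does not depend on $\eta$. It is attained by $\eta=\mathsf{N}(0,\Omega)$ and by no other measure.

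Put $\sigma=1/(n-1)$, so that $v_i\T v_j=-\sigma$ for $j\neq i$. In the plane spanned by $v_i$ and $v_j$, choose unit vectors $y\perp v_i$ and $z\perp v_j$ with $y\T z=\sigma$. Let $R_j$ equal $\sigma^{-1}zz\T+\sigma v_iv_i\T$ on this plane and the identity on its orthogonal complement. Then $R_j\succ0$ and $R_jy=z$, so $R_j\Pi_iR_j=\Pi_j$. Also
\[
v_i\T R_jv_i=n-1,\qquad\tr(\Pi_iR_j)=n-3+\sigma .
\]
The sum $\sum_{j\neq i}R_j$ commutes with the symmetries of the simplex that fix $v_i$. These act irreducibly and nontrivially on $v_i^\perp$. Therefore
\[
\sum_{j\neq i}R_j=(n-2)\,\Pi_i+(n-1)^2\,v_iv_i\T .
\]
Let $R_i=\Pi_i+s\,v_iv_i\T$, where $s>0$ is defined by $w_{ii}s=(2n-2)/n^2$. Then $\sum_jw_{ij}R_j=\rho I$. The matrices $T_j=R_j/\rho$ thus certify $\Omega=\rho^2\Pi_i$.

Finally, start from $\Pi_i+\varepsilon I$ and let $\varepsilon\to0$. The covariances stay bounded, and cluster points of barycenters are barycenters of the limiting inputs. Uniqueness and induction on $t$ prove the last claim.
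\end{proof}

Lemma \ref{lem:PL} is itself sharp, up to its numerical constant, on a broad class of networks. Let the state $k$ attain the maximum in (\ref{eq:tau}). Suppose that none of the weights $P_{kj}$, $j\neq k$, exceeds the sum of the others. There are then planar rotations with $\sum_{j\neq k}P_{kj}O_{kj}=0$. Take $m=2$ and $X_i=b_iI$, where $b_i$ is the mean time to hit $k$ from $i$. The rotations are alignments because $X_k=0$; on pairs not containing $k$ take $O_{ij}=I$. Then $(LX)_k=0$ and $(LX)_i=I$ for $i\neq k$. Thus $E=2\tau(\bP)$, while $\|LX\|^2\leq2$.

\subsection{Convergence with Approximate Updates}

The following answers the question on approximate updates in \cite{BD} for Gaussian states and fixed reversible weights.

\begin{corollary}\label{cor:err}
Let $\W$, $\tau$ and $C$ be as in Theorem \ref{thm:main}(b). Suppose that all the $\mu_i(t)$ are Gaussian, and that each $\mu_i(t+1)$ is within $\ell_2$-distance $\varepsilon_t$ of a Gaussian solution of (\ref{eq:update}). Then
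\[
\limsup_{t\to\infty}\ \max_{i,j}\ell_2(\mu_i(t),\mu_j(t))\leq6C\tau^{3/2}\limsup_{t\to\infty}\varepsilon_t .
\]
If $\sum_t\varepsilon_t<\infty$, then all agents converge to one Gaussian measure $\mu^*$, and
\[
\Big(\sum_i\pi_i\,\ell_2(\mu_i(0),\mu^*)^2\Big)^{1/2}\leq9C\tau^{3/2}\Big(D+\sum_t\varepsilon_t\Big).
\]
\end{corollary}

\begin{proof}
Let $c_t^2$ be the $\pi$-average of the minimal costs in (\ref{eq:update}), so that $c_0\leq D$. The means contribute $\langle p,(I-\W^2)p\rangle$ to $c_t^2$, and an exact update contracts this by the factor $1-1/\tau$ or better. It contracts the covariance part by (\ref{eq:contr}). Moving every measure by at most $\varepsilon_t$ changes $c_{t+1}$ by at most $\varepsilon_t$, by Minkowski's inequality. Hence
\[
c_{t+1}\leq\Big(1-\frac1{2C\tau}\Big)c_t+\varepsilon_t .
\]
By (\ref{eq:sup}), and Lemma \ref{lem:green} for the means, $\ell_2(\mu_i(t),\mu_j(t))\leq\sqrt{8\tau}\,c_t$. This proves the first claim.

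By the triangle inequality through the neighbours of each agent, the $\pi$-root-mean-square length of step $t$ is at most $(1+\sqrt{8\tau})c_t+\varepsilon_t\leq4\sqrt\tau\,c_t+\varepsilon_t$. The recursion gives $\sum_tc_t\leq2C\tau(D+\sum_t\varepsilon_t)$. The second claim follows because the Gaussian measures form a complete metric space.
\end{proof}

\subsection{Computational Aspects of the Update Protocol}

A barycenter of three or more Gaussian measures is usually computed by the fixed-point iteration of \cite{ABCM}. For consensus, one step of that iteration per round is enough. With alignments $O_{ij}$ of the current factors chosen as before Lemma \ref{lem:PL}, set
\begin{equation}\label{eq:cheap}
p_i(t+1)=\sum_jw_{ij}\,p_j(t),\qquad X_i(t+1)=\sum_jw_{ij}\,O_{ij}X_j(t).
\end{equation}
This requires one singular value decomposition per link.

\begin{corollary}\label{cor:cheap}
Let $\W$ be irreducible and reversible, with $w_{ii}\geq\frac12$ for all $i$. Then the conclusion of Theorem \ref{thm:main}(b) holds for the update (\ref{eq:cheap}).
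\end{corollary}

\begin{proof}
The means behave as before. Take $\bP=\W$, noting that $\tau(\W)\leq2\tau$, and let $E_t$ be the energy at time $t$. The update is $X\mapsto(I-L)X$, and $0\preceq L\preceq I$ because $w_{ii}\geq\frac12$. Reusing the old alignments and applying Lemma \ref{lem:PL} gives
\[
E_{t+1}\leq\langle X,L(I-L)^2X\rangle\leq E_t-\|LX\|^2\leq\Big(1-\frac1{1800\,\tau}\Big)E_t .
\]
As in Lemma \ref{lem:one}, $\Sb(t)$ decreases to a limit $\Sigma^*$. Its trace drops by $\|X\|^2-\|(I-L)X\|^2\leq2E_t$ at step $t$. Hence $d(\Sb(t),\Sigma^*)^2\leq3600\,\tau E_t$.

Fact 3 and Lemma \ref{lem:green} give (\ref{eq:sup}) with $4\tau E_t$ on the right, so $d(\Sigma_i(t),\Sb(t))^2\leq8\tau E_t$. Thus $d(\Sigma_i(t),\Sigma^*)^2\leq C\tau E_t$. Finally, average the inequality $d(\Sigma_i,\Sigma_j)^2\leq2d(\Sigma_i,\Sigma_k)^2+2d(\Sigma_k,\Sigma_j)^2$ over $k$. Since $\sum_{j\neq i}w_{ij}\leq\frac12$, this gives $E_0\leq D_\Sigma^2$.
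\end{proof}

\section{Discussion and Applications}
\label{sec:disc}

Sample covariances formed from fewer than $m$ observations are singular, and filtering covariances are often badly conditioned. On a fixed reversible network, Theorem \ref{thm:main}(b) shows that $O(\tau\log(\tau/\varepsilon))$ rounds bring every agent within $\varepsilon D$ of the limit, for $0<\varepsilon\leq\frac12$. This number can be fixed before any data are seen. By Fact 1, Corollary \ref{cor:cheap} is equally a global convergence result for distributed Procrustes averaging of matrices defined up to an orthogonal transformation.

In the setting of part (a), the proof locates the limit:
\[
aI\preceq\Sigma^*\preceq\sum_i\pi_i(0)\Sigma_i(0),\qquad\det\Sigma^*\geq\prod_i\big(\det\Sigma_i(0)\big)^{\pi_i(0)} .
\]
The fused measure therefore has at least the average entropy of the inputs. With singular inputs, however, all variance can be lost. In Proposition \ref{prop:sharp} the limit is a point mass at squared distance $n-2$ from each input, although the inputs are within squared distance $2$ of one another.

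Part (b) has no analogue for general measures, even in the plane. The obstruction is a version of the twisted states known from consensus on the circle \cite{SS}. On a ring of $n\geq5$ agents with weights $\frac13$, let $\mu_j$ be uniform on the vertices of a centred regular $k$-gon rotated by $j\varphi$, where $\varphi=2\pi/(kn)$. Since $2\varphi<\pi/k$, the rotations match every atom with its unique nearest atom in each of the other two measures of a neighbourhood. By the multi-marginal description of barycenters \cite{AC}, the update only dilates each measure by $(1+2\cos\varphi)/3$. This factor tends to $1$ as $k\to\infty$, with the network fixed.

\section{Concluding Remarks}
\label{sec:concl}

Wasserstein consensus of Gaussian measures converges globally and exponentially, at a dimension-free rate, in two settings. With nonsingular covariances and uniformly contracting weights, at most a logarithm of the condition number is lost from the linear rate. With fixed reversible weights, the network alone bounds the rate through a hitting time, and this bound is sharp in general.

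Two questions are not settled here. The first is whether a rate independent of both dimension and conditioning holds for nonreversible or time-varying weights. Our proof uses fixed reversible weights to make the cost $F_t$ monotone. The second is whether the logarithm in Theorem \ref{thm:main}(a) can be removed from the rate, with a prefactor that depends on $\kappa$ but not on the dimension.

\begin{thebibliography}{99}

\bibitem{BD}
A.N. Bishop and A.~Doucet.
\newblock Network consensus in the {Wasserstein} metric space of probability measures.
\newblock {\em SIAM Journal on Control and Optimization}, 59(5):3261--3277, 2021. arXiv:1404.0145.

\bibitem{JJ}
P.~Jung and Y.M. Jung.
\newblock Network consensus in the {Wasserstein} space of probability measures defined on multi-dimensional {Euclidean} spaces.
\newblock {\em arXiv:2509.25895}, 2025.

\bibitem{CB}
P.~Cisneros-Velarde and F.~Bullo.
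\newblock Distributed {Wasserstein} barycenters via displacement interpolation.
\newblock {\em IEEE Transactions on Control of Network Systems}, 10(2):785--795, 2023.

\bibitem{TAV}
R.~Tron, B.~Afsari, and R.~Vidal.
\newblock Riemannian consensus for manifolds with bounded curvature.
\newblock {\em IEEE Transactions on Automatic Control}, 58(4):921--934, 2013.

\bibitem{Tak}
A.~Takatsu.
\newblock Wasserstein geometry of {Gaussian} measures.
\newblock {\em Osaka Journal of Mathematics}, 48(4):1005--1026, 2011.

\bibitem{ABCM}
P.C. \'Alvarez-Esteban, E.~del Barrio, J.A. Cuesta-Albertos, and C.~Matr\'an.
\newblock A fixed-point approach to barycenters in {Wasserstein} space.
\newblock {\em Journal of Mathematical Analysis and Applications}, 441(2):744--762, 2016.

\bibitem{CMRS}
S.~Chewi, T.~Maunu, P.~Rigollet, and A.J. Stromme.
\newblock Gradient descent algorithms for {Bures--Wasserstein} barycenters.
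\newblock In {\em Proc. of the 33rd Conference on Learning Theory}, 2020.

\bibitem{ACGS}
J.M. Altschuler, S.~Chewi, P.~Gerber, and A.J. Stromme.
\newblock Averaging on the {Bures--Wasserstein} manifold: Dimension-free convergence of gradient descent.
\newblock In {\em Advances in Neural Information Processing Systems 34}, 2021.

\bibitem{AF}
D.~Aldous and J.A. Fill.
\newblock {\em Reversible Markov Chains and Random Walks on Graphs}.
\newblock Online monograph, 2002.

\bibitem{BJL}
R.~Bhatia, T.~Jain, and Y.~Lim.
\newblock On the {Bures--Wasserstein} distance between positive definite matrices.
\newblock {\em Expositiones Mathematicae}, 37(2):165--191, 2019.

\bibitem{AY}
H.~Araki and S.~Yamagami.
\newblock An inequality for {Hilbert--Schmidt} norm.
\newblock {\em Communications in Mathematical Physics}, 81(1):89--96, 1981.

\bibitem{AC}
M.~Agueh and G.~Carlier.
\newblock Barycenters in the {Wasserstein} space.
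\newblock {\em SIAM Journal on Mathematical Analysis}, 43(2):904--924, 2011.

\bibitem{NL}
A.~Nedi\'c and J.~Liu.
\newblock On convergence rate of weighted-averaging dynamics for consensus problems.
\newblock {\em IEEE Transactions on Automatic Control}, 62(2):766--781, 2017.

\bibitem{BSS}
A.S. Bandeira, A.~Singer, and D.A. Spielman.
\newblock A {Cheeger} inequality for the graph connection {Laplacian}.
\newblock {\em SIAM Journal on Matrix Analysis and Applications}, 34(4):1611--1630, 2013.

\bibitem{SS}
A.~Sarlette and R.~Sepulchre.
\newblock Consensus optimization on manifolds.
\newblock {\em SIAM Journal on Control and Optimization}, 48(1):56--76, 2009.

\end{thebibliography}
\end{document}
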